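\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Flow-Level Stability of Lossless FIFO Networks:\\ Growing Windows Can Be Unstable at Any Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Back-pressure with logarithmic weights is known to keep a network with file arrivals stable under general bounded windows on the ingress queues. We ask what becomes of this separation of congestion control and scheduling when windows are end-to-end and each link has one FIFO queue, as in the Internet. Buffers are infinite, and the window of a file is a nondecreasing function of the number of its acknowledged packets. We prove that such a rule is stable in every underloaded FIFO network with bounded file sizes if and only if it is constant. For every other rule, including slow start and additive increase, there are networks with Poisson file arrivals, equal packet sizes and arbitrarily small link loads in which the number of files tends to infinity almost surely. We also show that logarithmic back-pressure, with per-destination FIFO queues, remains throughput optimal for bounded end-to-end windows and any file size distribution with a finite mean.
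\end{abstract}

\section{Introduction}
A basic requirement of a data network is that the number of files in transfer stays finite whenever the offered load is below capacity. This property is called \textit{flow-level stability}. It was first established for fair bandwidth sharing, assuming that transfer rates adapt instantly to the number of files \cite{dlk,bm}. That assumption was later removed for $\alpha$-fair rate controllers driven by queue lengths or link prices \cite{lss,ms}.

Ghaderi, Ji and Srikant \cite{gjs} showed that $\alpha$-fairness is not needed. If the scheduler is back-pressure \cite{te} with logarithmic weights, it is enough that each file keeps between one and a bounded number of packets in its ingress queue. Congestion control can then be designed separately from scheduling. Their architecture differs from the Internet in two ways. A TCP window counts packets along the whole route, and a router keeps one FIFO queue per link and exerts no back-pressure. It is natural to ask whether separation holds there too, at least for the windows that TCP actually uses.

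The known results suggest that it does. Fixed end-to-end windows over FIFO links lead to proportionally fair sharing \cite{mr}. With windows of one packet and exponential service times, the network has a product-form distribution and is stable whenever all loads are below one \cite{walton}. More generally, underloaded FIFO networks are stable when all packets at a link have the same mean service time \cite{b96,bdw}.

\textit{We show that any growth of the window breaks this guarantee, and does so at arbitrarily small load.} Precisely, assume infinite buffers, and let the window be a nondecreasing function of the number of acknowledgements. If this function is not constant, then there are FIFO networks with Poisson file arrivals and arbitrarily small link loads in which the number of files tends to infinity. A window that grows from one packet to two, with files of at most three packets, is enough. Constant windows are always stable for bounded file sizes by \cite{b96}, so this classifies all nondecreasing rules.

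The failure cannot be blamed on end-to-end control alone. \textit{We also show that the scheduler of \cite{gjs} remains throughput optimal under all bounded end-to-end windows, for every file size distribution with a finite mean.} The results in \cite{gjs} require ingress windows, and file sizes that are bounded or mixtures of geometric distributions. Separation is therefore a property of the scheduler: logarithmic back-pressure has it, and plain FIFO does not.

Earlier examples of instability rely on features that our model lacks. The FIFO networks of Bramson \cite{b94a,b94b} and Seidman \cite{seidman} use very different service times at the same station. Those in \cite{bgl,andrews} have equal packets and arbitrarily small load, but an adversary times the injections. The examples in \cite{marsan} use per-flow schedulers. Oscillations of TCP-like and window-based controls are exhibited in \cite{as,tang}, for a given set of flows. Like several of these works, we pass a growing disturbance around a ring. Our difficulty is that all packets of a file follow the same route, nobody controls their timing, and the relative growth of the window may be tiny. The network must therefore recycle burstiness with almost no loss. The construction was suggested by the entropy balance in \cite{b96}, although the proof does not use entropy.

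Section \ref{sec:model} gives the model, and Section \ref{sec:net} constructs the unstable network. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:bp} treats back-pressure, and Section \ref{sec:conc} concludes. Several proofs are deferred to the appendices.

\section{System Model}\label{sec:model}
\subsection*{Model of network and traffic}
Time is slotted. The network is a finite directed graph with a finite set of routes, each of which is a simple path. The number of files arriving on route $s$ in a slot is Poisson with mean $\kappa_s>0$. File sizes on route $s$ are iid with mean $m_s$ packets, and $\rho_s=\kappa_sm_s$. All these variables are independent. Packets have equal size and buffers are infinite.

\subsection*{Model of Transport layer}
A packet is acknowledged as soon as it is delivered. A \textit{window rule} is a nondecreasing function $\omega:\{0,1,\dots\}\to\{1,2,\dots\}$. When $k$ packets of a file of size $X$ have been delivered, $\min\{X,k+\omega(k)\}$ of its packets have been injected into the network. For example, slow start with initial window $w$ and maximum window $W$ is $\omega(k)=\min\{w+k,W\}$.

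\subsection*{Queue dynamics}
In a \textit{FIFO network}, link $l$ has one queue and an integer capacity $c_l$. Its \textit{load} is $\sum_{s\ni l}\rho_s/c_l$. In each slot it transmits the first $c_l$ packets of its queue, or all of them if there are fewer. At the end of the slot these packets join their next queue or are delivered. Packets released by deliveries are then injected in the order of those deliveries, followed by the initial windows of new files, one file after another. Simultaneous arrivals at a queue are ordered by any fixed rule that preserves the order within each route.

With bounded file sizes, the system is a countable Markov chain on the states reachable from the empty state. It is irreducible, because the network drains when arrivals pause.

\section{Description of the Unstable Network}\label{sec:net}
Fix a nonconstant window rule $\omega$ and let $w=\omega(0)$. Let $K\ge2$ be the least integer with $w':=\omega((K-1)w)>w$, and put $F=(K-1)w+w'$. Split a file of $F$ packets into $K$ consecutive \textit{rounds}, of sizes
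$$w_1=\dots=w_{K-1}=w,\qquad w_K=w'.$$
Round 1 is injected when the file arrives. The deliveries of round $k<K$ release exactly round $k+1$, and those of round $K$ release nothing.

\subsection*{Main idea}
Each route will store its traffic for a long time and then deliver it as one \textit{batch} at a very high rate. The acknowledgements release a \textit{burst} of new packets. Bursts do two jobs for the other routes.

First, a burst briefly blocks each link that it overloads. A long sequence of well-timed blockages stores the traffic of another route.

Second, bursts accelerate batches. Suppose a burst enters a link of capacity $c$ at rate $rc$, where $r>1$, and a batch enters just behind it at rate $c/r$. If the burst has more than $r$ times as many packets as the batch, the link stays busy until the batch is through. Both leave at rate $c$, so the batch gains the factor $r$ that the burst loses.

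Window growth makes bursts larger than batches. The exchange can then be repeated over any number of capacity levels, and enough levels supply all the blockages that are needed.

\subsection*{Choice of constants}
Choose $\theta\in(0,1/4)$ so small that
\begin{equation}\label{eq:theta}
\theta w'<w'-w,\qquad 24w'\theta\log(1/\theta)<(1-\theta)^3 .
\end{equation}
Successive delivery times on a route will have ratio about $1/\theta$. Define
$$B=(1-\theta)\sum_{k=1}^{K}w_k\theta^{k-1},\quad M=(1-\theta)\sum_{k=1}^{K-1}w_{k+1}\theta^{k-1},\quad Z=(1-\theta)w'\theta^{K-1}.$$
A batch delivered at time $t$ will have about $Bt$ packets, of which $Zt$ are in round $K$, and will release about $Mt$ packets. We have $Z\le B$ and
$$M-B=(1-\theta)\theta^{K-2}(w'-w-\theta w')>0.$$

Next choose $r>1$ and positive constants $\mu,\lambda_0,\lambda_1,\lambda_2$ with
\begin{gather}
r^2B<M,\qquad M/r<\mu<M-(r-1)Z,\qquad \mu+\lambda_0<M,\label{eq:c1}\\
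(r-1)(M+B)<\lambda_1<\lambda_2<rM-\mu.\label{eq:c2}
\end{gather}
This is possible with $\mu$ close to $M/r$, because $Z\le B<M/r$. The inequalities are strict. We may therefore perturb $r$ to a fraction $d/d'$ in lowest terms, with $d$ so large that
\begin{equation}\label{eq:d}
(M+Z)/d<\min\{\lambda_2-\lambda_1,\ \lambda_0/6\}.
\end{equation}
All these constants depend only on $\omega$.

The remaining parameter is $\eps$, the reciprocal of a large integer. Constants in $O(\cdot)$ depend only on $\omega$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly in all indices.

\subsection*{Links and routes}
Put
$$L=2\eps^{-11},\quad c_\ell=\lceil\eps^{-5}r^{L-\ell}\rceil\ \ (0\le\ell\le L),\quad h=\frac{M+Z}{d\,c_1},\quad n=\Big\lceil\frac{\log(1/\theta)}{h}\Big\rceil .$$
Then $c_\ell/c_{\ell+1}=r+O(\eps^5)$, and $h$ is smaller than any power of $\eps$. For each $i$ modulo $n$ and each \textit{level} $\ell\in\{0,\dots,L\}$ there is a \textit{shared link} $(i,\ell)$ of capacity $c_\ell$.

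There is one main route for each $j$ modulo $n$. It carries files of $F$ packets at rate one and consists of three parts, in this order:
\begin{enumerate}
\item its \textit{own links} $(j,0),(j,1),\dots,(j,L)$;
\item for $k=1,\dots,G$, a private link of capacity $\eps^{-6}$, called a \textit{shaper}, followed by the \textit{gate} $(j-D_k,\ell_k)$;
\item the \textit{accelerating links} $(j-d_L,L),\dots,(j-d_1,1),(j-d_0,0)$.
\end{enumerate}

The offsets $d_\ell$ are integers with $d_0=d'$, $d_1=d$ and
\begin{equation}\label{eq:dl}
hc_\ell(d_{\ell+1}-d_\ell)\in[\lambda_1,\lambda_2],\qquad 1\le\ell<L.
\end{equation}
They exist by (\ref{eq:d}). Summing (\ref{eq:dl}) gives $hd_\ell=O(1/c_\ell)$. By (\ref{eq:c2}), it also gives $hd_L\ge(M+B)\eps^5$ for small $\eps$.

The gates are chosen from last to first. Let
\begin{equation}\label{eq:DG}
D_G=d_L-\lfloor(\mu+\lambda_0)\eps^5/h\rfloor,\qquad\text{so that}\quad B\eps^5\le hD_G=O(\eps^5).
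\end{equation}
The levels $\ell_G,\ell_{G-1},\dots$ run through $1,2,\dots$, with level $\ell$ repeated $\lfloor\eps^{10}c_\ell\rfloor$ times. Given $D_{k+1}$, choose an integer $D_k\notin\{n,n+d_{\ell_k}\}$ with
\begin{equation}\label{eq:Dk}
hc_{\ell_k}(D_k-D_{k+1})\in[\lambda_0/2,\lambda_0].
\end{equation}
By (\ref{eq:d}), at least three integers satisfy (\ref{eq:Dk}). Stop as soon as the offset reaches $n+\eps^3/h$; this defines $G$.

Each level $\ell\le L/2$ adds at least $\lambda_0\eps^{10}/(4h)$ to the offset, so we stop before level $L/2$. In particular $c_{\ell_k}\ge\eps^{-10}$ and $d_{\ell_k}<D_k<2n$. The offsets within one level span less than $n$. Hence no route uses a link twice. We write $D=D_1-n$, so that $hD=(1+o(1))\eps^3$.

Every shared link and shaper also carries a one-hop route with one-packet files at rate one. We call these packets \textit{dummies}; they are needed only to start the process. By symmetry, link $(i,\ell)$ is a gate for at most $\eps^{10}c_\ell$ routes. Therefore \textit{every load is $O(\eps^5)$}.

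To obtain a directed graph, give each link its own endpoints, and join consecutive links of a route by a connecting link of capacity $c_0$. A connecting link delays every packet by exactly one slot.

\section{System Instability}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\omega$ be a (nondecreasing) window rule.
\begin{itemize}
\item[(a)] If $\omega$ is not constant, there is an integer $F$ with the following property. For every $\rho>0$ there is a FIFO network, with files of at most $F$ packets and all link loads below $\rho$, in which the number of files tends to infinity almost surely.
\item[(b)] If $\omega$ is constant, every FIFO network with bounded file sizes and all link loads below one is positive recurrent.
\end{itemize}
\end{theorem}

\begin{remark}
A FIFO network is a wireless network without interference. Part (a) thus applies to every scheduler that keeps one FIFO queue per link and serves conflict-free links at full rate. This includes the Proportional Scheduler, which is throughput optimal for open-loop traffic \cite{bdw}.
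\end{remark}

Part (b) is a consequence of \cite{b96}; see Appendix \ref{app:const}. We prove part (a) for the network of Section \ref{sec:net} with $\eps$ small. We prescribe finitely many arrivals, require the later ones to obey the law of large numbers, and then argue deterministically.

\subsection*{Initial state and arrivals}
Let $T$ be a large integer and put $a_i=Te^{ih}$ for $i\le0$. For $-(K-1)n<i\le0$, \textit{cohort $i$} is a set of $\lfloor a_i-a_{i-n}\rfloor$ files on route $i$.

At time $a_{-2n}$, all queues are empty except the first shaper of each route $j\in\{1,\dots,n\}$. That queue holds dummies that last until time $a_{j-n}$. Behind them it holds round $k$ of cohort $j-(k-1)n$, for $k=K,K-1,\dots,2$ in this order.

This state can be reached from the empty state. Block the first shaper with many dummies, let the oldest cohort arrive and queue behind them, and add a second long block. When the first block has been served, round 1 is delivered and round 2 queues behind the second block. Let the next cohort arrive, add a third block, and continue. The last blocks can have any sufficiently large lengths, so a shift of the time origin gives the required state.

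Between times $a_{-2n}$ and $T$ we prescribe the following arrivals and no others.
\begin{itemize}
\item Route $j\in\{1,\dots,n\}$ receives one file per slot from time $a_{j-n}$ on.
\item For $-2n<i\le0$, each own link of route $i$ receives $M_i:=\lfloor Ma_i\rfloor$ dummies at time $\lceil a_i\rceil$. We call these dummies \textit{burst $i$}.
\end{itemize}

After time $T$ we require that, whenever $T\le s\le t$, the number of files arriving on each route in $(s,t]$ is within $\nu t$ of $t-s$. For any $\nu>0$ this has probability at least $1/2$ when $T$ is large, by the strong law. So the whole scenario has positive probability.

We choose $\nu$ after the network, and $T$ last. Errors of order $\nu t$, or of a bounded number of slots or packets, are then smaller than every error term displayed below, even when summed over all links. We omit them.

\subsection*{Cohorts, batches and bursts}
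We now define times $a_1<a_2<\cdots$, together with the following objects. Let $E=\lceil\eps^4/h\rceil$ and $j\ge1$.
\begin{itemize}
\item \textit{Cohort $j$} consists of the files arriving on route $j$ during $[a_{j-n-D+E},\,a_{j-D-E})$. Files on main routes that belong to no cohort are \textit{stragglers}.
\item \textit{Batch $j$} consists of round $k$ of cohort $j-(k-1)n$, for $k=1,\dots,K$. It has $B_j$ packets, of which $Z_j$ are in round $K$. Batches with index $j\le0$ are empty.
\item \textit{Burst $j$} consists of the $M_j$ packets released by the delivery of batch $j$. Thus batch $j+n$ is burst $j$ together with round 1 of cohort $j+n$.
\end{itemize}

To avoid a circular argument, we add two artificial constraints and later show that neither is ever active.

\textit{Barriers.} A packet of batch $j$ may not join its accelerating link $(i,\ell)$, where $i=j-d_\ell$, before time $a_i(1+\mu/c_\ell)$. If it comes earlier it waits, as do the packets behind it on its route.

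\textit{Truncation.} The time $a_j$ is the delivery time of the $Z_j$-th packet of batch $j$, truncated to the interval $[a_{j-1}e^{(1-\eps)h},\,a_{j-1}e^{(1+\eps)h}]$.

Whether $a_j\le t$ is determined by the history up to time $t$, so the system with barriers is well defined. Truncation gives
\begin{equation}\label{eq:apriori}
(1-\eps)(j-i)h\le\log(a_j/a_i)\le(1+\eps)(j-i)h,\qquad i\le j.
\end{equation}
Hence cohort $j$ has $a_j-a_{j-n}+O(\eps^3a_j)$ files, and
\begin{equation}\label{eq:sizes}
(B_j,M_j,Z_j)/a_j=(B,M,Z)+o(1).
\end{equation}
By time $t$ a main route has injected $O(t)$ packets, of which $O(\eps^4t)$ belong to stragglers.

We write $\sigma_\ell=t/c_\ell$, where $t$ is the time under discussion. In statements about index $j$ we take $t=a_j$. From (\ref{eq:dl}), (\ref{eq:DG}), (\ref{eq:apriori}) and the definition of $h$,
\begin{align}
a_{j-d_\ell}-a_{j-d_{\ell+1}}&\in[\lambda_1-o(1),\,\lambda_2+o(1)]\,\sigma_\ell,\qquad 1\le\ell<L,\label{eq:g1}\\
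a_{j-d'}-a_{j-d}&=\big((r-1)(M+Z)+o(1)\big)\sigma_0,\label{eq:g2}\\
a_{j-D_G}-a_{j-d_L}&=(\mu+\lambda_0+o(1))\sigma_L.\label{eq:g3}
\end{align}

\subsection*{Behavior of a shared link}
The \textit{signal packets} at link $(i,\ell)$ are those of the bursts with index congruent to $i$, and of the batches with index congruent to $i+d_\ell$, modulo $n$. Let $A(x)$ be the time at which packet $x$ joins the link. Let $N(y,x)$ be the number of signal packets from $y$ to $x$ inclusive, in queue order. Define
\begin{equation}\label{eq:S}
S(x)=\max_y\{A(y)+N(y,x)/c_\ell\},
\end{equation}
where $y$ ranges over $x$ and all signal packets that precede it. The next lemma says that the other traffic hardly matters.

\begin{lemma}\label{lem:link}
A packet $x$ that joins a shared link of level $\ell$ at time $t$ is delayed by $O(\sigma_\ell)$. It leaves between times $S(x)$ and $S(x)+O(\eps^4\sigma_\ell)$.
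\end{lemma}
The proof is in Appendix \ref{app:link}.

\subsection*{A key proposition}
Let $y_j=\log(a_j/T)-jh$.
\begin{proposition}\label{prop}
There is a constant $C_0$, depending only on $\omega$, such that for small $\eps$ the following hold for every $j$.
\begin{itemize}
\item[(i)] Batch $j$ is delivered by time $a_j+2B\sigma_1$.
\item[(ii)] At most $C_0\eps^3a_j$ packets of burst $j$ are injected before $a_j$. Its $q$-th packet is injected by time $a_j+q/(rc_0)+C_0\eps^3\sigma_0$.
\item[(iii)] $y_j=\max\{y_{j-d}+\xi_j,\ y_{j-d'}+\xi_j'\}$, where $|\xi_j|\le\eps^2dh$ and $|\xi'_j|\le\eps^2d'h$.
\end{itemize}
\end{proposition}
Call these statements $P(j)$. They are trivial for $j\le0$, and we prove them by induction. The next three lemmas follow a burst through its own links, a batch through the gates, and a batch through the accelerating links. We often use one consequence of the barrier at level $0$: \textit{no packet of burst $i$ is injected before $a_{i-d'}$}.

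\begin{lemma}\label{lem:burst}
Let $i>-2n$ and assume $P(i')$ for all $i'\le i$. Then all of burst $i$ joins link $(i,\ell)$ before time $a_i(1+\mu/c_\ell)$. The value of (\ref{eq:S}) for its last packet is
$$S_{i,\ell}=a_i+M_i/c_\ell+O(\eps^3\sigma_\ell).$$
\end{lemma}
\begin{proof}
We show by induction on $\ell$ that the $q$-th packet joins $(i,\ell)$ by time $a_i+q/(rc_\ell)+\eta_\ell$, where
$$\eta_\ell=C_0\eps^3\sigma_0+O(\eps^4)(\sigma_0+\dots+\sigma_\ell)=O(\eps^3\sigma_\ell).$$
For $\ell=0$ this is (ii). For $i\le 0$ it holds at every level by construction.

Given this bound, the whole burst has joined by $a_i+(M/r+o(1))\sigma_\ell$. By (\ref{eq:c1}), this is before the barrier for batch $i+d_\ell$ opens. The signal packets that precede the burst thus belong to bursts up to $i-n$ and batches up to $i+d_\ell-n$. By (i), (ii) and Lemma \ref{lem:link}, they joined before $a_i/2$, so their terms in (\ref{eq:S}) are below $a_i$. Hence $S\le a_i+q/c_\ell+\eta_\ell$ for the $q$-th packet. Lemma \ref{lem:link} now gives the bound at level $\ell+1$.

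Taking $q=M_i$ gives the upper bound on $S_{i,\ell}$. The lower bound holds because at least $M_i-C_0\eps^3a_i$ packets of the burst join at or after $a_i$.
\end{proof}

\begin{lemma}\label{lem:gates}
Let $j\ge1$ and assume $P(i)$ for all $i<j$. Then all of batch $j$ leaves its last gate by time $a_{j-D_G}+O(\eps^6a_j)$.
\end{lemma}
The proof is in Appendix \ref{app:gates}.

\begin{lemma}\label{lem:acc}
Under the same assumption, the $p$-th packet of batch $j$ is delivered at time
\begin{equation}\label{eq:U}
U(p)=\max\{S_{j-d,1}+p/c_1,\ S_{j-d',0}+p/c_0\}+O(\eps^4\sigma_0).
\end{equation}
The constant in the error term does not depend on $C_0$.
\end{lemma}
\begin{proof}
Write $S_\ell=S_{j-d_\ell,\ell}$. By Lemma \ref{lem:burst} and (\ref{eq:sizes}), $S_\ell=a_{j-d_\ell}+(M+o(1))\sigma_\ell$. Let $A_\ell(p)$ be the time at which the $p$-th packet joins the accelerating link of level $\ell$.

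Burst $j-d_\ell$ precedes the batch at this link, by Lemma \ref{lem:burst} and the barrier. The next burst cannot come before $2a_j$. So, provided $A_\ell(p)<2a_j$, the value of (\ref{eq:S}) for the $p$-th packet is
\begin{equation}\label{eq:Sp}
\max\Big\{S_\ell+\frac p{c_\ell},\ \max_{p'\le p}\Big[A_\ell(p')+\frac{p-p'+1}{c_\ell}\Big]\Big\}.
\end{equation}

We claim that $A_\ell(p)\le S_\ell+(p-1)/c_\ell$ for $1\le\ell\le L$ and all $p$. By (\ref{eq:Sp}) and Lemma \ref{lem:link}, the claim at level $\ell$ implies that the $p$-th packet leaves that level at time $S_\ell+p/c_\ell+O(\eps^4\sigma_\ell)$.

The barrier opens before $S_\ell$, since $\mu<M$, so it cannot violate the claim. For $\ell=L$, the claim follows from Lemma \ref{lem:gates}, (\ref{eq:g3}) and $\mu+\lambda_0<M$. To pass from level $\ell+1$ to level $\ell$, note that (\ref{eq:sizes}) and (\ref{eq:g1}) give
$$\Big(S_{\ell+1}+\frac p{c_{\ell+1}}\Big)-\Big(S_\ell+\frac p{c_\ell}\Big)\le\big((r-1)(M+B)-\lambda_1+o(1)\big)\sigma_\ell .$$
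By (\ref{eq:c2}), this is below a fixed negative multiple of $\sigma_\ell$. The claim follows.

Finally, (\ref{eq:g2}) gives
\begin{equation}\label{eq:S1}
S_1=a_{j-d'}+\big(M-(r-1)Z+o(1)\big)\sigma_0 .
\end{equation}
By (\ref{eq:c1}), the barrier at level $0$ is open by then. Thus $A_0(p)=S_1+p/c_1+O(\eps^4\sigma_0)$. Since $c_0>c_1$, substituting in (\ref{eq:Sp}) gives (\ref{eq:U}). The error term comes only from Lemma \ref{lem:link}.
\end{proof}

Without level $0$, the time $a_j$ would be set by $a_{j-d}$, and the $d$ residue classes could drift apart. The maximum in (\ref{eq:U}) prevents this, because $d$ and $d'$ are coprime. This is the usual synchronization of max-plus recursions \cite{bcoq}. We need it in the following form, proved in Appendix \ref{app:clock}.

\begin{lemma}\label{lem:clock}
If a sequence $(y_i)$ satisfies (iii) at all indices up to $j$, then $|y_j-y_i|\le\eps^2h(j-i+4d^2)$ for all $i\le j$.
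\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $j\ge 1$ and assume $P(i)$ for all $i<j$.

\textit{Part (iii).} By Lemma \ref{lem:clock}, for $i<j$ and $1\le k\le K$,
$$|a_{i-kn}/a_i-\theta^k|\le3\eps^2k\theta^k\log(1/\theta).$$
Recall that cohort $i$ has $a_i-a_{i-n}+O(\eps^3a_i)$ files, and that shifting an index by at most $d$ changes $a_i$ by a factor $1+O(h)$. So for $i\in\{j-d,j-d'\}$,
$$\Big|\frac{M_i+Z_j}{a_i}-(M+Z)\Big|\le\frac{12w'\theta\log(1/\theta)}{(1-\theta)^2}\,\eps^2+O(\eps^3)\le\frac{M+Z}{2}\,\eps^2+O(\eps^3).$$
The last step uses (\ref{eq:theta}) and $M\ge1-\theta$. Lemmas \ref{lem:burst} and \ref{lem:acc} give
$$U(Z_j)=\max\Big\{a_{j-d}+\frac{M_{j-d}+Z_j}{c_1},\ a_{j-d'}+\frac{M_{j-d'}+Z_j}{c_0}\Big\}+O(\eps^3\sigma_0).$$
Now $(M+Z)/c_1=dh$ and $(M+Z)/c_0=d'h(1+O(\eps^5))$. Taking logarithms shows that $\hat y=\log(U(Z_j)/T)-jh$ satisfies (iii) in place of $y_j$. By Lemma \ref{lem:clock},
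$$|\hat y-y_{j-1}|\le\eps^2h(1+4d^2)<\eps h.$$
So the truncation is inactive, $a_j=U(Z_j)$, and (iii) holds.

\textit{Part (i).} By (\ref{eq:U}),
\begin{equation}\label{eq:rel}
U(p)\le a_j+(p-Z_j)/c_1+O(\eps^4\sigma_0),\qquad Z_j\le p\le B_j.
\end{equation}
Take $p=B_j$ and use (\ref{eq:sizes}).

\textit{Part (ii).} Call a file of cohort $i>n$ \textit{early} if it arrives before burst $i-n$ has been completely injected. For $i\le j$, statement $P(i-n)$ shows that there are $O(\eps^3a_i)$ such files. Every other file starts behind all packets of older cohorts in its batch. Links and releases preserve order. Hence, after deleting the $O(\eps^3a_j)$ packets of early files, batch $j$ is ordered by decreasing round, and by file within each round.

The first $p$ packets of the batch therefore release $\varphi(p)+O(\eps^3a_j)$ packets, where $\varphi$ is continuous and piecewise linear. It vanishes on $[0,Z_j]$, has slope $w'/w$ on the stretch for round $K-1$, and has slope $1$ afterwards. Also $\varphi(B_j)=M_j$. Since $\varphi$ is concave on $[Z_j,B_j]$, on that interval
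$$\varphi(p)\ge(p-Z_j)M_j/B_j\ge r^2(p-Z_j).$$

Thus $O(\eps^3a_j)$ packets are released before $a_j$. The $q$-th packet of the burst is released by a packet numbered at most $Z_j+q/r^2+O(\eps^3a_j)$. By (\ref{eq:rel}), it is injected by time
$$a_j+q/(r^2c_1)+O(\eps^3\sigma_0)=a_j+q/(rc_0)+O(\eps^3\sigma_0).$$
The constants in this part come from (\ref{eq:rel}) and the count of early files, and neither depends on $C_0$. We may therefore fix $C_0$ larger than these constants, and then take $\eps$ small. This proves (ii).
\end{proof}

\subsection*{Removing the barriers}
Say that a packet is \textit{behind burst $i$} at link $(i,\ell)$ if it reaches that link at or after time $a_i(1+\mu/c_\ell)$ without being held there. By Lemmas \ref{lem:link} and \ref{lem:burst}, it then leaves no earlier than
$$S_{i,\ell}=a_i\big(1+(M+o(1))/c_\ell\big).$$

Consider a packet of batch $j\ge1$, and put $i_k=j-D_k$. If it is in round 1, it is injected no earlier than $a_{i_1+E}$. Otherwise it reaches the first gate no earlier than $a_{j-n-d'}>a_{i_1+E}$. Since $hE\ge\eps^4$ and $c_{\ell_1}\ge\eps^{-10}$, it is behind burst $i_1$ at the first gate.

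Since $\ell_{k+1}\le\ell_k$, (\ref{eq:Dk}) and (\ref{eq:c1}) give
$$a_{i_{k+1}}(1+\mu/c_{\ell_{k+1}})\le a_{i_k}\big(1+(\lambda_0+\mu+o(1))/c_{\ell_k}\big)<S_{i_k,\ell_k}.$$
So the packet is behind burst $i_k$ at every gate $k$.

It leaves the last gate after $a_{j-D_G}$, so by (\ref{eq:g3}) it is behind burst $j-d_L$ at level $L$. For $1\le\ell<L$, (\ref{eq:g1}) gives
$$S_{j-d_{\ell+1},\ell+1}\ge a_{j-d_\ell}+(rM-\lambda_2-o(1))\sigma_\ell .$$
As $rM-\lambda_2>\mu$, the packet is behind burst $j-d_\ell$ at level $\ell$. Level $0$ follows from (\ref{eq:S1}).

Hence no barrier ever holds a packet, and the trajectory that we have analyzed is that of the original network.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $\eps$ so small that all loads are below $\rho$ and the arguments above apply. Let $a_{j-1}\le t\le a_j$ with $j\ge1$. Cohort $j+D$ has arrived by time $a_{j-E}\le t$, and none of its packets is delivered before $a_{j+D-d'}>t$. So at least $t/2$ files are present at every time $t\ge T$.

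With positive probability, then, the chain never returns to the empty state. It is irreducible, hence transient. Only finitely many states have a given number of files, so the number of files tends to infinity almost surely.
\end{proof}

\section{Back-Pressure with End-to-End Windows}\label{sec:bp}
We now replace the FIFO links by the scheduler of \cite{gjs} and allow interference. The symbols of Sections \ref{sec:net} and \ref{sec:main} are not carried over.

Let $\mathcal R$ be a finite set of feasible integer rate vectors, with largest entry $r_{max}$. Each node has a fixed next hop for each destination. Node $i$ keeps a FIFO queue of length $q_i^{(d)}$ for destination $d$, with $q_d^{(d)}=0$. Link $(i,j)$ has weight
$$w_{ij}=\max_d\big[\log(1+q_i^{(d)})-\log(1+q_j^{(d)})\big]^+,$$
where $d$ ranges over the destinations routed through it. In each slot, the scheduler picks $x\in\mathcal R$ maximizing $\sum x_{ij}w_{ij}$. A link with positive weight sends $\min\{x_{ij},q_i^{(d)}\}$ packets of a maximizing destination $d$. A link with zero weight stays idle.

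Let $q_s(t)$ be the length of the ingress queue of route $s$ at the start of slot $t$, and let $N_s(t)$ be the number of its unfinished files. A nonanticipating congestion control is \textit{$W$-admissible} if every unfinished file has at least one packet somewhere in the network at the start of each slot, and never has more than $W$ packets in its ingress queue. This covers end-to-end windows that vary arbitrarily in $\{1,\dots,W\}$, as well as the ingress windows of \cite{gjs}.

\begin{theorem}\label{thm:bp}
Let file arrivals be Poisson, and let the file sizes have any distributions with finite means. Suppose that for some $\delta\in(0,1]$ and some $\bar x$ in the convex hull of $\mathcal R$,
$$\bar x_{ij}\ge(1+\delta)\sum_{s\ni(i,j)}\rho_s\quad\text{for all links }(i,j).$$
Then, starting empty, under any $W$-admissible control and for every $T\ge 1$,
\begin{equation}\label{eq:bp}
\frac1T\sum_{t=1}^{T}\sum_s\rho_s\,\E\log(1+N_s(t))\le\frac C\delta\log\frac{2W}\delta,
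\end{equation}
where $C$ depends only on the graph and $\mathcal R$. If the system is a Markov chain with a single empty state, and with finitely many states for each total number of undelivered packets, then it is positive recurrent.
\end{theorem}

In particular, this scheduler stabilizes the networks of Theorem \ref{thm:main}(a), for $\rho<1$, under the same window rule.

Two difficulties arise that are absent in \cite{gjs}. The packets of a route might all sit downstream, where the ingress queue does not see them. Also, the number of files says little about the remaining work. The next lemma, proved in Appendix \ref{app:ingress}, removes the first difficulty.

\begin{lemma}\label{lem:ingress}
If route $s$ has $H$ hops, then $N_s(t)\le3^H(q_s(t)+1+r_{max})$ for all $t$.
\end{lemma}

For the second, give each arriving file a \textit{label}: the least positive integer not held by another unfinished file of its route. For an injected packet $p$, let $\lambda_p$ be the label of its file. Let $k_p$ be the length of the ingress queue just after $p$ joins it. The following argument is modeled on interval coding \cite{elias}.

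\begin{lemma}\label{lem:label}
Let $\beta>1$ and $\Gamma=\sum_{\lambda\ge1}\lambda^{-\beta}$. Suppose that $P$ packets in all, including relayed ones, have joined the ingress queue of route $s$. Then, summing over the packets injected on route $s$,
$$\sum_p\log k_p\le\beta\sum_p\log\lambda_p+P(1+\log(W\Gamma)).$$
\end{lemma}
\begin{proof}
Number the $P$ packets in order of entry. Let $p_1<p_2<\cdots$ be the injected packets with label $\lambda$, and put $p_m=0$ for $m\le0$. At most $W$ of them are in the queue together, so $k_{p_m}\le p_m-p_{m-W}$. Hence $\sum_mk_{p_m}\le WP$. Since $\log u\le u$,
$$\log k_p\le\beta\log\lambda_p+\log(W\Gamma)+\frac{k_p}{W\Gamma\lambda_p^\beta}.$$
Summed over $p$, the last terms contribute at most $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bp}]
Below, $C$ denotes constants that depend only on the graph and $\mathcal R$. Let $V=\sum_{i,d}\log(q_i^{(d)}!)$. A bounded number of packets move in each slot, so transmissions change $V$ by at most $C-\sum x_{ij}w_{ij}$. Telescoping along each route,
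$$\sum x_{ij}w_{ij}\ge\sum\bar x_{ij}w_{ij}\ge(1+\delta)\sum_s\rho_s\log(1+q_s).$$
The injection of packet $p$ increases $V$ by $\log k_p$. Put $J=\sum_{t\le T}\sum_s\rho_s\E\log(1+q_s(t))$. Since $V$ starts at zero and stays nonnegative,
\begin{equation}\label{eq:J}
(1+\delta)J\le CT+\E\sum_p\log k_p,
\end{equation}
where the sum is over all packets injected in the first $T$ slots.

If $a$ files arrive on route $s$ in slot $t$, their labels are at most $N_s(t)+a$. Their sizes are independent of $a$ and of the past. Charge all packets of a file to its arrival slot. Using the Poisson identity $\E[af(a)]=\kappa_s\E f(a+1)$ and Jensen's inequality,
$$\E\sum_p\log\lambda_p\le\sum_{t\le T}\sum_s\rho_s\E\log(1+N_s(t)+\kappa_s)\le J+CT.$$
The last step uses Lemma \ref{lem:ingress} and $\kappa_s\le\rho_s\le r_{max}$.

Apply Lemma \ref{lem:label} with $\beta=1+\delta/2$. Then $\Gamma\le1+2/\delta$ and $\E P\le CT$, so (\ref{eq:J}) gives $\delta J/2\le CT\log(2W/\delta)$. Lemma \ref{lem:ingress} now yields (\ref{eq:bp}).

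For positive recurrence, fix $\eta\in(0,1/4)$. All probabilities in this paragraph are long-run averages over $t$. By (\ref{eq:bp}), there is an $m$ such that $\max_sN_s(t)>m$ has probability at most $\eta$. Choose $\tau$ so that, with probability at least $1-\eta$, every route receives more than $m$ files in $\tau$ slots. If a packet present at $t$ is undelivered at $t+\tau$, then by FIFO no file that arrived on its route in between has finished. So, except with probability $2\eta$, every file present at $t$ has a packet delivered within $\tau$ slots. Each delivery accounts for at most $\tau$ values of $t$. With $X_s$ the file size on route $s$, a file larger than $b$ is therefore present with probability at most
$$2\eta+\tau\sum_s\kappa_s\E[X_s;X_s>b].$$
This is below $3\eta$ for large $b$.

The chain thus spends an expected fraction at least $1-4\eta$ of its time in a finite set. It is irreducible on the states reachable from the empty state, since some packet moves in every slot in which the network is not empty. Hence it is positive recurrent.
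\end{proof}

\section{Conclusions}\label{sec:conc}
Among nondecreasing acknowledgement-driven window rules, only the constant ones are flow-level stable in all underloaded FIFO networks. For any other rule, no fixed amount of overprovisioning guarantees stability. Logarithmic back-pressure restores the separation of congestion control and scheduling, for bounded end-to-end windows and all file sizes with a finite mean.

Our unstable networks are very large, their routes form cycles, and their capacities are very unequal. The instability may take extremely long to appear. The result rules out a general stability theorem, but it does not predict the behavior of a typical network. We have not treated acyclic topologies, finite buffers, timeouts, or the FIFO stability of windows that can shrink.

\appendices
\section{Proof of Lemma \ref{lem:link}}\label{app:link}
Let $N'(y,x)$ count all packets from $y$ to $x$ inclusive. In a FIFO queue, $x$ leaves at time
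\begin{equation}\label{eq:fifo}
\max_y\{A(y)+\lceil N'(y,x)/c_\ell\rceil\},
\end{equation}
where $y$ ranges over $x$ and all packets that precede it. This is at least $S(x)$.

Consider link $(i,\ell)$. Routes $i$ and $i+d_\ell$, together with the prescribed bursts, have brought $O(t)$ packets by time $t$. Each of the at most $\eps^{10}c_\ell$ routes that use the link as a gate comes from a shaper. These routes and the remaining dummies bring at most $2\eps^4c_\ell$ packets per slot. So the term of $y$ in (\ref{eq:fifo}) is at most $t-(t-A(y))/2+O(\sigma_\ell)$. Hence the delay is $O(\sigma_\ell)$, and the maximum is attained at some $y$ with $t-A(y)=O(\sigma_\ell)$.

The packets between this $y$ and $x$ that are not signal packets are of three kinds.
\begin{itemize}
\item Shaped packets and dummies. There are $O(\eps^4c_\ell\sigma_\ell)=O(\eps^4t)$ of them.
\item Packets of stragglers on routes $i$ and $i+d_\ell$. There are $O(\eps^4t)$ of them.
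\item Round 1 packets of route $i$. By the delay bound, they were injected in an interval of length $O(\sigma_0+\dots+\sigma_\ell)=O(\eps^5t)$, so there are $O(\eps^5t)$ of them.
\end{itemize}
Dropping them from the count changes the term by $O(\eps^4\sigma_\ell)$. Now replace $y$ by the first signal packet from $y$ to $x$, or by $x$ if there is none. This does not decrease $A(y)$ or change $N(y,x)$, and the upper bound follows.

\section{Proof of Lemma \ref{lem:gates}}\label{app:gates}
The point is that the end of the batch passes each gate before the next burst closes it again. Put $t=a_j$, $i_k=j-D_k$ and $b_k=a_{i_k}+\eps^6t$. Note that $a_{i_k}\ge\theta t/2$.

Consider gate $k$, and recall that $i_k+d_{\ell_k}<j$. By the induction hypothesis and Lemma \ref{lem:link}, the bursts up to $i_k$ and the batches up to $i_k+d_{\ell_k}$ have joined it by time $a_{i_k}+O(\eps^{10}t)$. They contain $O(t)$ packets. Because of the barriers, no other signal packet joins before $a_{i_k+n-d'}$. By Lemma \ref{lem:link}, a packet of route $j$ that joins gate $k$ at a time
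\begin{equation}\label{eq:tau}
\tau<\min\{t,\ a_{i_k+n-d'}\}
\end{equation}
leaves by time $\max\{\tau,b_k\}+e_k$, where $e_k=C_1\eps^4t/c_{\ell_k}$ for a constant $C_1$. Let $s_k=h(D_1-D_k)=O(1)$. The lower bound in (\ref{eq:Dk}) gives
\begin{equation}\label{eq:e}
b_k+e_k\le b_{k+1}\ \ (k<G),\qquad e_1+\dots+e_{k-1}=O(\eps^4s_kt).
\end{equation}

All of batch $j$ is injected by time $a_{j-D-E}$, by the definition of cohort $j$ and by $P(j-n)$. By Lemma \ref{lem:link}, it has reached the first shaper by a time
$$z=a_{j-D-E}+O(\eps^5t).$$
The initial block of dummies is gone by then. Number the packets of route $j$ in order, up to the last one of the batch. There are $O(t)$ of them.

Suppose that each packet $p$ joins a shaper by time $u+2\eps^6p$, where $u\ge z$. Then it also leaves by that time, up to the omitted errors, because dummies use less than half of the capacity $\eps^{-6}$.

We show by induction on $k$ that packet $p$ joins gate $k$ by time
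\begin{equation}\label{eq:dead}
\max\{z+e_1+\dots+e_{k-1},\ b_k\}+2\eps^6p.
\end{equation}
The case $k=1$ follows from the property of shapers. The induction step follows from that property and (\ref{eq:e}), once we check that the time (\ref{eq:dead}) satisfies (\ref{eq:tau}). By (\ref{eq:apriori}),
$$a_{i_k+n-d'}\ge a_{j-D-E}+(s_k+\eps^4)t/2\qquad\text{and}\qquad a_{i_k+n-d'}\ge2a_{i_k}.$$
With (\ref{eq:e}), these show that (\ref{eq:dead}) is below $a_{i_k+n-d'}$. Moreover, since $hD\ge\eps^3$,
$$z+e_1+\dots+e_G\le t-\eps^3t/2<b_G.$$
So (\ref{eq:dead}) is at most $a_{j-D_G}+O(\eps^6t)$, which is below $t$ by (\ref{eq:DG}). This completes the induction.

The batch therefore leaves gate $G$ by time $b_G+e_G+O(\eps^6t)=a_{j-D_G}+O(\eps^6t)$.

\section{Proof of Lemma \ref{lem:clock}}\label{app:clock}
Let $m=i-d^2$ and $Y=\max\{y_k:m-d<k\le m\}$. Take $i'\in\{i,j\}$.

Follow the maximizing terms in (iii) backwards from $i'$, until the index first falls in $(m-d,m]$. This gives $y_{i'}\le Y+\eps^2h(i'-m+d)$.

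Conversely, let $k\in(m-d,m]$ attain $Y$. Since $i'-k\ge d^2$ and $d,d'$ are coprime, $i'-k$ is a nonnegative integer combination of $d$ and $d'$. Applying (iii) along such a sequence of steps gives $y_{i'}\ge Y-\eps^2h(i'-m+d)$.

Hence $|y_j-y_i|\le\eps^2h(j-i+2d^2+2d)$, which implies the lemma.

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:const}
Let $\omega\equiv w$. The delivery of packet $p$ of a file releases packet $p+w$, if there is one. Regard packets $p,p+w,p+2w,\dots$ as a single customer that traverses the route several times. Its class consists of its route, its current link and its number of remaining traversals. There are finitely many classes, and all classes at link $l$ have service time $1/c_l$. The loads are unchanged.

Scale time and space by the initial number $m$ of customers, and let $m\to\infty$. Slots and simultaneous arrivals disappear in the limit, and every limit point solves the FIFO fluid equations of this network.

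Bramson \cite{b96} proved the following for FIFO fluid networks with finitely many classes. If all classes at a station have the same mean service time and all loads are below one, then there is a $\tau$ such that every solution with initial mass one is empty from time $\tau$ on.

By uniform integrability, the expected number of customers at time $\lceil\tau m\rceil$ is thus $o(m)$ as $m\to\infty$, uniformly over initial states with $m$ customers. Positive recurrence follows from the fluid-limit criterion \cite{dai}. See \cite[Section 4]{bdw} for this passage in slotted time.

\section{Proof of Lemma \ref{lem:ingress}}\label{app:ingress}
Let $q_1=q_s,q_2,\dots,q_H$ be the queues along route $s$, put $c=r_{max}$, and fix $t$. Queue $k-1$ loses at most $c$ packets in a slot, and only in slots that start with $q_{k-1}>q_k$.

Let $Q(k,m)$ be the following statement. There is a time $\tau\le t$ such that $q_k\ge m$ throughout $[\tau,t]$ and, if $k>1$, at least $m$ packets of route $s$ enter queue $k$ between $\tau$ and $t$.

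We first observe that, for $k>1$, $Q(k,m)$ holds if queue $k$ contains $2m+c$ packets of route $s$ at some time $\tau'\le t$ and $q_k\ge m$ on $[\tau',t]$. Indeed, take for $\tau$ the first time at which $m$ of these packets are present. At most $m+c$ of them have entered by then, so at least $m$ enter later.

Next, for $k>1$, $Q(k,3m+c)$ implies $Q(k-1,m)$. Consider the $3m+c$ packets that enter queue $k$ after $\tau$. Let $\tau'$ be the start of the slot in which the first of them moves. Then $q_{k-1}(\tau')>3m+c$. Until time $t$, queue $k-1$ loses packets only in slots that it starts above $3m+c$, so it stays above $3m$. This is enough if $k=2$. Otherwise, either $m$ of those packets enter queue $k-1$ after $\tau'$, or $2m+c$ of them are in it at $\tau'$ and the observation applies.

Take $m=q_s(t)+1$, so that $Q(1,m)$ fails. Then $Q(k,m_k)$ fails for $m_k=3^{k-1}(m+c/2)-c/2$. By the observation with $\tau'=t$, queue $k$ holds fewer than $2m_k+c=2\cdot3^{k-1}(m+c/2)$ packets of route $s$. The same bound is trivial for $k=1$. Each unfinished file has a packet in one of these queues, so $N_s(t)\le3^H(m+c/2)$.

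\begin{thebibliography}{99}
\bibitem{dlk} G. de Veciana, T.-J. Lee, and T. Konstantopoulos, ``Stability and performance analysis of networks supporting elastic services,'' \emph{IEEE/ACM Trans. Netw.}, vol. 9, 2001.
\bibitem{bm} T. Bonald and L. Massouli\'e, ``Impact of fairness on Internet performance,'' in \emph{Proc. ACM SIGMETRICS}, 2001.
\bibitem{lss} X. Lin, N. B. Shroff, and R. Srikant, ``On the connection-level stability of congestion-controlled communication networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{ms} C. C. Moallemi and D. Shah, ``On the flow-level dynamics of a packet-switched network,'' arXiv:1003.0929, 2010.
\bibitem{gjs} J. Ghaderi, T. Ji, and R. Srikant, ``Flow-level stability of wireless networks: Separation of congestion control and packet scheduling,'' arXiv:1209.5464, 2012.
\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
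\bibitem{mr} L. Massouli\'e and J. Roberts, ``Bandwidth sharing: Objectives and algorithms,'' in \emph{Proc. IEEE INFOCOM}, 1999.
\bibitem{walton} N. S. Walton, ``Proportional fairness and its relationship with multi-class queueing networks,'' \emph{Ann. Appl. Probab.}, vol. 19, 2009.
\bibitem{b96} M. Bramson, ``Convergence to equilibria for fluid models of FIFO queueing networks,'' \emph{Queueing Syst.}, vol. 22, 1996.
\bibitem{bdw} M. Bramson, B. D'Auria, and N. Walton, ``Proportional switching in FIFO networks,'' arXiv:1412.4390.
\bibitem{b94a} M. Bramson, ``Instability of FIFO queueing networks,'' \emph{Ann. Appl. Probab.}, vol. 4, 1994.
\bibitem{b94b} M. Bramson, ``Instability of FIFO queueing networks with quick service times,'' \emph{Ann. Appl. Probab.}, vol. 4, 1994.
\bibitem{seidman} T. I. Seidman, ```First come, first served' can be unstable!'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
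\bibitem{bgl} R. Bhattacharjee, A. Goel, and Z. Lotker, ``Instability of FIFO at arbitrarily low rates in the adversarial queueing model,'' \emph{SIAM J. Comput.}, vol. 34, 2005.
\bibitem{andrews} M. Andrews, ``Instability of FIFO in the permanent sessions model at arbitrarily small network loads,'' \emph{ACM Trans. Algorithms}, vol. 5, 2009.
\bibitem{marsan} M. Ajmone Marsan, M. Franceschinis, E. Leonardi, F. Neri, and A. Tarello, ``Underload instabilities in packet networks with flow schedulers,'' \emph{IEEE/ACM Trans. Netw.}, vol. 12, 2004.
\bibitem{as} M. Andrews and A. Slivkins, ``Oscillations with TCP-like flow control in networks of queues,'' in \emph{Proc. IEEE INFOCOM}, 2006; arXiv:0812.1321.
\bibitem{tang} A. Tang, L. L. H. Andrew, K. Jacobsson, K. H. Johansson, H. Hjalmarsson, and S. H. Low, ``Queue dynamics with window flow control,'' \emph{IEEE/ACM Trans. Netw.}, vol. 18, 2010.
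\bibitem{bcoq} F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}. Wiley, 1992.
\bibitem{elias} P. Elias, ``Interval and recency rank source coding: Two on-line adaptive variable-length schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
\bibitem{dai} J. G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol. 5, 1995.
\end{thebibliography}
\end{document}
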